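# The space complexity of black-box nearest neighbor search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed for approximate nearest-neighbor (ANN) search in an $n$-point metric space when the query is accessible only through a distance oracle. For fine approximations the problem is governed by the doubling dimension, and near-linear space suffices whenever fast search is possible. For coarser approximations, spaces of high dimension may be easy to search, and the only general storage bound has been the $n^2$ entries of the distance matrix.

We determine the tradeoff between space and approximation, up to a logarithmic factor in the exponent. Suppose that *some* algorithm, with unlimited space and time, solves $c$-ANN on $X$ using $k$ distance computations. For every $\alpha\ge2$ we construct a deterministic $\alpha c$-ANN index of size $\tilde O(k\,n^{1+\rho})$ that uses $\tilde O(k\,n^{\rho})$ distance computations, where $\rho=O(\frac{\log\alpha}{\alpha})$. We also prove, unconditionally and for arbitrary data structures, that $\rho=\Omega(\frac1\alpha)$ is necessary.

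A second construction bounds the running time as well. Every metric space that can be searched with $\mathrm{polylog}(n)$ distance computations can be searched in $\mathrm{polylog}(n)$ time and $O(n^{1.01})$ space, if the approximation is relaxed by a factor of $O(\log\log\log n)$.

## 1 Introduction

**Nearest-neighbor search.** In the $c$-ANN problem we preprocess an $n$-point metric space $(X,d)$ so that, given a query $q$, we can find a point $z\in X$ with $d(q,z)\le c\,d(q,X)$. In the *black-box model*, the algorithm learns about $q$ only by *probing* points $p\in X$, that is, by evaluating $d(q,p)$. A probe excludes every point $y$ for which $d(p,y)$ is far from $d(q,p)$, provided the algorithm has stored enough information to recognize these points.

The resulting tension between probes and memory is an old concern in metric indexing. Vidal's AESA [Vid86], the usual benchmark for the number of probes, stores the entire distance matrix. Its variant LAESA [MOV94] keeps only a few rows. The number of probes needed when the full matrix is available has been studied query by query [Het20]. We ask how much of that memory is necessary.

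**The approximation threshold.** Krauthgamer and Lee [KL05] call an ANN scheme *efficient* if it has polynomial space and polylogarithmic query time. For fixed $1<c<7/5$, they prove that such a scheme exists exactly when the doubling dimension satisfies $\dim(X)=O(\log\log n)$. They also raise the question of near-linear space. Har-Peled and Mendel [HM06] and Cole and Gottlieb [CG06] subsequently achieved space $2^{O(\dim(X))}n$; see [AMVX26] for further tradeoffs in doubling spaces. Thus, for fine approximations, every space that can be searched with few probes has a fast and nearly linear index.

This theory does not extend to coarser approximations. An example in [KL05] has dimension $\Theta(\log n)$ and yet admits $3$-ANN in logarithmic time, because a hard subset can be searched by probing points outside it. Different subsets may rely on different outside points, so there is no evident reason why a small index should exist. Bounds in terms of dimension give nothing better than a linear scan for such spaces.

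**Space in the black-box model.** Let $Q_c(X)$ be the number of probes made by the best randomized $c$-ANN algorithm for $X$, with no limit on its space or time. We compare our indexes directly with this optimum and make no structural assumption on $X$. The notation $\tilde O(\cdot)$ hides factors polylogarithmic in $n$.

**Theorem 1.1.** *Fix $\alpha\ge2$.*

1. *For every $n$-point metric space $X$ with $Q_c(X)\le k$, one can construct in polynomial time a deterministic $\alpha c$-ANN index with space $\tilde O(k\,n^{1+\rho})$ and $\tilde O(k\,n^{\rho})$ probes per query, where $\rho=O(\frac{\log\alpha}{\alpha})$.*
2. *There is a family of metric spaces, each admitting an efficient $3$-ANN scheme, on which every randomized $3\alpha$-ANN index needs either $n^{1+\Omega(1/\alpha)}$ bits or $n^{\Omega(1/\alpha)}$ distance computations.*

In particular, near-linear space is impossible in general above the threshold. Allowing $n^{o(1)}$ query time and any constant approximation does not help. On the other hand, when $Q_c(X)=n^{o(1)}$, a constant loss in approximation always brings the space down to $O(n^{1.01})$, with $O(n^{0.01})$ probes.

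The tradeoff resembles that of approximate distance oracles [TZ05]. Those oracles cannot simply replace the distance matrix, since a probe relies on *differences* of distances, which multiplicative errors destroy. Two other results are related. White and Zhang [WZ26] select $n^{1+1/\alpha}$ coordinates that preserve an $n$-point subset of $\ell_\infty$ up to distortion $O(\alpha)$; their queries take at least linear time. Andoni et al. [ANN+18] obtain space $n^{1+\varepsilon}$ and $n^\varepsilon$ memory accesses, with an approximation determined by the cutting modulus of the host space; there the query is given explicitly.

The first part of Theorem 1.1 counts probes, and the computation between probes takes polynomial time. Our second theorem accounts for all the work done by a query.

**Theorem 1.2.** *Let $Q_c(X)\le k$ and $\frac1{\log n}\le\eta\le1$. One can construct in polynomial time a deterministic index with space $O(n^{1+\eta}\log^2n)$, query time $O(k\log^2n)$, and approximation $O(c\,\eta^{-1}\log\log k)$.*

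The condition $Q_c(X)=\mathrm{polylog}(n)$ is necessary for an efficient $c$-ANN scheme. Theorem 1.2 shows that it is sufficient for an efficient $O(c\log\log\log n)$-ANN scheme.

The factor $\eta^{-1}$ is necessary by Theorem 1.1. The factor $\log\log k$ is the one in Indyk's data structure for $\ell_\infty^k$ [Ind01], which is essentially a special case. Indeed, add to a subset of $\ell_\infty^k$ one distant point on each axis. Probing these points determines each coordinate of the nearest neighbor to within $d(q,X)$, so $Q_3\le k+1$. For $\ell_\infty$, the doubly logarithmic factor is known to be necessary for decision trees [ACP08].

Two questions remain open. We do not know whether the factor $\log\alpha$ in Theorem 1.1 is needed. We also do not know whether subquadratic space and $\mathrm{poly}(k,\log n)$ probes are possible with only a constant loss in approximation.

### 1.1 Techniques

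Theorem 1.1 combines Theorems 2.1 and 3.1. Theorem 1.2 is proved in Section 3.1.

**Upper bounds.** The optimal algorithm is used only once, to show that every measure on $X$ has either a heavy ball or a ring separator. Otherwise, a query placed at the median distance from every point would be hard to distinguish from a query close to a random point. This step follows the majority arguments of exact learning [Heg95] and the view of concentration as an obstacle to indexing [Pes12]. Indyk's rule for choosing a thin slab, applied to ring separators as in [HM06], then gives Theorem 1.2.

A different construction is needed when only a constant factor may be lost. We give each point a short list of *landmarks*, so that any two distant points share a landmark whose distances to them differ substantially. This is a one-sided form of the triangulations known for doubling metrics [Sli07]. The lists are built greedily, as are the 2-hop labels of [CHKZ03].

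The main difficulty is to show that the greedy step always makes progress, although the pairs still to be separated form an arbitrary graph. We find a measure on this graph whose independent samples are joined by short walks that cannot be blocked cheaply. A ring separator for this measure must then separate many edges inside one set of vertices. Related structures appear in work on fault-tolerant spanners and router decompositions [BHP24, CP25]. Our proof reweights the graph so that its random walk is hypercontractive. It then resamples a walk given its endpoints, as in the entropy form of the Balog–Szemerédi–Gowers theorem [Tao10].

**Lower bounds.** Our hard spaces are searched in two stages. The first locates the query within a ball in a product of high-girth graphs. The second identifies its neighbor using a random code specific to that ball. Each ball contains only a small fraction of the edges at a typical point of any of its subsets. An index must therefore know the codewords of a typical point in many balls.

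We extend this reasoning to arbitrary encodings by guessing the index and answering many independent queries, a method from lower bounds for computation with advice [Imp11, CGLQ20]. Expansion also underlies cell-probe lower bounds for ANN [PTW10]. Those bounds deteriorate rapidly with the number of memory accesses, whereas here the whole index may be read for free.

### 1.2 Preliminaries

**Metric spaces.** For $S\subseteq X$, let $B_S(p,r)=\{y\in S:d(p,y)\le r\}$, and let $B(p,r)=B_X(p,r)$. We write $\log$ for $\log_2$. Throughout, $n\ge4$, $1\le c\le n$, and $k$ is an integer with $4\le k\le n$.

**The black-box model.** A query is described by the function $f=d(q,\cdot)$. The legal queries are the nonnegative functions satisfying

$$|f(x)-f(y)|\le d(x,y)\le f(x)+f(y)\qquad\text{for all }x,y\in X.\tag{1}$$

We have $Q_c(X)\le k$ if some randomized algorithm that knows $X$ makes at most $k$ probes and, for each legal query, returns a $c$-ANN with probability at least $2/3$.

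In the upper bounds, space is counted in words. A word holds a number or the name of a point, and arithmetic operations and probes take unit time. The lower bound counts bits, and uses only distances of constant bit length.

**The reduction to a single scale.** An *$(r,A)$-test* for $S\subseteq X$ is a deterministic procedure that either returns $z\in S$ with $d(q,z)\le Ar$, or correctly reports that $d(q,S)>r$. It may probe any point of $X$. The following is a version of a reduction in [HIM12].

**Lemma 1.3 (Scale reduction).** *Let $1\le A\le n^{O(1)}$. Suppose that every $S\subseteq X$ has, for every $r>0$, an $(r,A)$-test occupying $\Lambda|S|$ words. Then $X$ has an $O(A)$-ANN index of size $O(\Lambda n\log^2n)$, whose queries run $O(\log n)$ tests and take $O(\log n)$ additional time.*

*Proof.* We recurse on subsets $S$, starting with $X$ and stopping at singletons. Let $\ell$ be the median edge length in a minimum spanning tree of $S$. Call the components formed by the tree edges shorter than $\ell$ *clusters*. Two points at distance less than $\ell$ belong to the same cluster. Let $S_0$ contain one point from each component formed by the tree edges of length at most $\ell$. Every point of $S$ is within $n\ell$ of $S_0$.

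The children of $S$ are the clusters and $S_0$. The values $|S'|-1$ over the children $S'$ sum to at most $|S|-1$, and each is at most $(|S|-1)/2$. Hence the depth is $O(\log n)$, and all the sets together have size $O(n\log n)$. At $S$ we store tests for the radii $r_i=2^i\ell/(3A)$, $0\le i\le I$, where $I=O(\log n)$ is the first index with $r_I\ge n^2\ell$.

A query at $S$ proceeds as follows.

- If test $0$ returns $z$, then the nearest point of $S$ is within $2\ell/3$ of $z$. We recurse on the cluster of $z$.
- Otherwise, if test $I$ returns no point, then $d(q,S_0)\le(1+\frac1n)\,d(q,S)$. We recurse on $S_0$.
- Otherwise, binary search finds $i$ such that test $i$ returns no point and test $i+1$ returns a point. That point is a $2A$-ANN in $S$.

The factors $1+\frac1n$ multiply to $O(1)$. □

## 2 Lower bounds

Consider a family of metrics on a common set of $n$ points. An *index* for the family assigns a string of $s$ bits to each metric. The query algorithm reads this string and makes at most $T$ distance evaluations. We allow it to evaluate distances between data points as well as distances to the query. Its computation is unrestricted, and it may share random bits with the preprocessing. It must succeed with probability at least $2/3$ for every metric in the family and every query.

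**Theorem 2.1.** *There is an absolute constant $\gamma>0$ such that, for every fixed $\alpha\ge3$ and infinitely many $n$, some family of $n$-point metrics has the following properties.*

1. *Each member has a deterministic $3$-ANN scheme with polynomial space and query time $O_\alpha(\log n)$.*
2. *Every $\alpha$-ANN index for the family has $s\ge n^{1+\gamma/\alpha}$ or $T\ge n^{\gamma/\alpha}$.*

### 2.1 The hard spaces

Let $L=\lfloor\alpha\rfloor+1$. For every $g\ge3$, there is a connected $16$-regular graph with girth at least $g$ and $2^{O(g)}$ vertices [ES63]. Fix such a graph $H$ with $g=4L+2$.

For a large integer $D$, set $Y=V(H)^D$ and $N=|Y|$, and let $\Delta(y,z)=\max_i d_H(y_i,z_i)$. Write $v\sim y$ if $v_i$ and $y_i$ are adjacent for every $i$. This defines a $16^D$-regular graph on $Y$.

**Lemma 2.2.** *If $U,C\subseteq Y$ lie within $\Delta$-distance $2L$ of a common point, then at most $8^D\sqrt{|U||C|}$ pairs $(v,y)\in U\times C$ satisfy $v\sim y$.*

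*Proof.* A ball of radius $2L$ in $H$ induces a tree of maximum degree at most $16$. Its adjacency matrix therefore has norm at most $2\sqrt{15}<8$. The adjacency matrix of a $\Delta$-ball is a tensor product of $D$ such matrices. □

Let $J=\lceil3\log N\rceil$. A *table* $\sigma$ has an entry $\sigma(w,y)\in\{0,1\}^J$ for every $w,y\in Y$. It is *good* if $y\mapsto\sigma(w,y)$ is injective for each $w$. A uniformly random table is good with probability at least $1-N\binom N2 2^{-J}\ge\frac12$. Define

$$\tau_w(y)=\min\{1,\max\{0,\,2-\Delta(w,y)/L\}\}.$$

The space $X_\sigma$ consists of $Y$ and the following additional points.

- A *locator* $\langle i,a\rangle$ for each $i\le D$ and $a\in V(H)$. Its distance to $y\in Y$ is $1+\min\{1,d_H(a,y_i)/L\}$.
- A *code point* $[w,j]$ for each $w\in Y$ and $j\le J$. Its distance to $y\in Y$ is $1+\tau_w(y)\,\sigma_j(w,y)$.
- $\lceil\log(NJ)\rceil$ *address points*. Number the code points in binary. The $i$th address point is at distance $2$ from the code points whose $i$th bit is $1$.
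- A *center* $o$.

All other distances between distinct points equal $1$. Every nonzero distance lies in $[1,2]$, so this is a metric. It has $n=O(N\log N)$ points. Our family consists of the spaces $X_\sigma$ with $\sigma$ good.

**Lemma 2.3.** *If $\sigma$ is good, then $X_\sigma$ has a deterministic $3$-ANN scheme with polynomial space and query time $O_\alpha(\log n)$.*

*Proof.* Interpret a probe as the bit $0$ if its value is less than $3/2$, and as $1$ otherwise. First probe the center, the locators and the address points. Then probe the code point named by the address bits.

Next, for each $i$, choose $w_i$ such that $\langle i,w_i\rangle$ gave the bit $0$. Probe $[w,1],\dots,[w,J]$, use a stored trie to find the point $y$ for which $\sigma(w,y)$ is the resulting string, and probe $y$. Skip any step for which the required object does not exist. Return the closest point probed.

Let $x$ be a nearest neighbor and let $r=d(q,x)$. If $r\ge\frac12$, then $d(q,o)\le r+1\le3r$. If $r<\frac12$, every probe differs from the corresponding distance to $x$ by less than $\frac12$, and we claim that $x$ is probed.

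This is immediate unless $x$ is a code point or $x\in Y$. If $x$ is a code point, its address is read correctly. If $x\in Y$, then $\langle i,x_i\rangle$ gives the bit $0$, and every locator $\langle i,a\rangle$ giving the bit $0$ has $d_H(a,x_i)<L$. Thus $w$ exists and $\tau_w(x)=1$, so the string read is $\sigma(w,x)$. □

### 2.2 The size of an index

For $v\sim y$, define a query $f_{v,y}$ by

$$f_{v,y}(x)=\begin{cases}1/L & \text{if }x=y,\\ 1+\min\{1,d_H(a,v_i)/L\} & \text{if }x=\langle i,a\rangle,\\ 1+\tau_w(v)\,\sigma_j(w,y) & \text{if }x=[w,j],\\ 1&\text{otherwise.}\end{cases}$$

For $x\ne y$, the value $f_{v,y}(x)$ lies in $[1,2]$ and is within $1/L$ of $d(x,y)$. The first fact verifies (1) for pairs avoiding $y$, and the second verifies it for pairs containing $y$. Since $L>\alpha$, the only $\alpha$-ANN is $y$. A *random query* is $f_{v,y}$ for a uniformly random ordered pair $v\sim y$.

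**Lemma 2.4.** *Let $D\ge2$, $T\le2^{D/2}$ and $u\le2^DN/36$. Consider a deterministic algorithm that has no index and makes at most $T$ evaluations per query. For a uniformly random table, the probability that it answers $u$ independent random queries correctly is at most $3^{-u}$.*

*Proof.* Run the queries in order. An entry $\sigma(w,z)$ becomes *exposed* when the algorithm evaluates some $d([w,j],z)$. It also becomes exposed when the algorithm probes some $[w,j]$ on a query $f_{v,z}$ with $\tau_w(v)>0$.

Condition on the preceding queries and on the entries they exposed. This determines whether those queries were answered correctly. At most $uT$ entries are exposed, and the others remain independent and uniform. It suffices to show that the next query succeeds with probability at most $1/3$.

Draw a table $\sigma$ from this conditional distribution, and independent uniform strings $\sigma'(w)\in\{0,1\}^J$ for $w\in Y$. For each $v$, define a *dummy run* of the algorithm as follows. Distances between data points are given by $\sigma$. Probes of locators are answered as in $f_{v,y}$, a probe of $[w,j]$ returns $1+\tau_w(v)\sigma'_j(w)$, and all other probes return $1$. The run is stopped if it attempts more than $T$ evaluations. It does not depend on $y$.

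Let $Z(v)$ be the set of points of $Y$ that the dummy run outputs or uses in an evaluation. Let $W(v)$ be the set of $w$ with $\tau_w(v)>0$ for which it probes some $[w,j]$. Then $|Z(v)|\le2T+1$ and $|W(v)|\le T$.

Now draw $v\sim y$. Form a table $\tilde\sigma$ from $\sigma$ by replacing each unexposed entry $\sigma(w,y)$ with $\sigma'(w)$. Whatever the pair $(v,y)$, this table has the correct conditional distribution, so we may use it for the real run. The real run coincides with the dummy run, and fails, unless

(i) $y\in Z(v)$, or

(ii) the entry $\sigma(w,y)$ was previously exposed for some $w\in W(v)$.

Fix $\sigma$ and $\sigma'$. Event (i) has probability at most $(2T+1)/16^D\le1/6$. For (ii), put

$$U_w=\{v:w\in W(v)\},\qquad C_w=\{y:\Delta(w,y)\le2L\text{ and }\sigma(w,y)\text{ was exposed}\}.$$

Every $v\in U_w$ has $\Delta(w,v)<2L$, so its neighbors are within $2L$ of $w$. Hence (ii) implies that $(v,y)\in U_w\times C_w$ for some $w$. Also $\sum_w|U_w|\le TN$ and $\sum_w|C_w|\le uT$. By Lemma 2.2 and Cauchy–Schwarz, the probability of (ii) is at most

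$$\frac{8^D}{16^DN}\sum_w\sqrt{|U_w||C_w|}\ \le\ 2^{-D}\sqrt{\frac{uT^2}{N}}\ \le\ \frac16.\qquad\square$$

*Proof of Theorem 2.1.* The first assertion is Lemma 2.3. For the second, suppose that an index has $T\le2^{D/2}$ and $s+2\le2^DN/36$. Set $u=s+2$.

Fix the random bits so that the success probability, over a random good table and a random query, is at least $2/3$. By convexity, $u$ independent queries against the same random good table all succeed with probability at least $(2/3)^u$.

At least half of all tables are good, and there are $2^s$ index strings. Hence some *fixed* string makes all $u$ queries succeed, against a uniformly random table, with probability at least

$$2^{-s-1}(2/3)^u=2\cdot3^{-u}.$$

Hardwiring this string, and stopping any run that exceeds $T$ evaluations, contradicts Lemma 2.4.

Thus $T>2^{D/2}$ or $s>2^DN/36-2$. Since $2^D=N^{1/\log|V(H)|}=N^{\Omega(1/\alpha)}$ and $n=O(N\log N)$, the theorem follows for all sufficiently large $D$. □

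## 3 Efficient algorithms

By Lemma 1.3, it is enough to construct tests for a single radius. Section 3.1 extracts ring separators from an arbitrary algorithm and organizes them into a decision tree. Sections 3.2 and 3.3 use the same separators to prove the following theorem.

**Theorem 3.1.** *Let $Q_c(X)\le k$ and $\frac1{\log n}\le\eta\le1$. One can construct in polynomial time a deterministic index with space $\tilde O(k\,n^{1+\eta})$, with $\tilde O(k\,n^\eta)$ probes per query, and with approximation $O(c\,\eta^{-1}\log(2/\eta))$.*

The first part of Theorem 1.1 follows by taking $\eta=\max\{C\frac{\log\alpha}{\alpha},\frac1{\log n}\}$ for a sufficiently large absolute constant $C$. If this exceeds $1$, a linear scan suffices.

For the rest of the paper, assume that $Q_c(X)\le k$ and set $\delta=1/(4k+4)$.

### 3.1 Ring separators and query time

**Lemma 3.2 (Balls or rings).** *For every probability measure $\nu$ on $X$ and every $g>0$, some $p\in X$ satisfies one of the following.*

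*(a) $\nu(B(p,cg))>\frac12$.*

*(b) For $h=d(p,\cdot)$ or $h=-d(p,\cdot)$, there is a real $a$ with $\nu\{h\le a\}\ge\frac12$ and $\nu\{h>a+g\}\ge\delta$.*

*Proof.* Let $m(p)$ be the least radius for which $\nu(B(p,m(p)))>\frac12$. The function $m$ is $1$-Lipschitz. Any two of these balls intersect, so $d(p,p')\le m(p)+m(p')$. Thus $m$ is a legal query.

For $y\in X$, define

$$f_y(p)=\min\bigl\{d(p,y)+g,\ \max\{m(p),\,d(p,y)-g\}\bigr\}.$$

This function is nonnegative, is $1$-Lipschitz, and is at least $d(\cdot,y)-g$. Consider two points $p,p'$. If the minimum is attained by its first term at either point, then

$$f_y(p)+f_y(p')\ge d(p,y)+d(p',y)\ge d(p,p').$$

Otherwise $f_y(p)+f_y(p')\ge m(p)+m(p')\ge d(p,p')$. Hence $f_y$ is legal too. It satisfies $f_y(y)\le g$, and $f_y(p)=m(p)$ whenever $|d(p,y)-m(p)|\le g$.

Suppose that both alternatives fail for every $p$. The failure of (a) gives $m(p)>cg$. Each of the sets $\{d(p,\cdot)\le m(p)\}$ and $\{d(p,\cdot)\ge m(p)\}$ has measure at least $\frac12$. The failure of (b) therefore gives

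$$\nu\{y:f_y(p)\ne m(p)\}<2\delta.$$

Fix the random bits of a $k$-probe algorithm and run it on $m$, obtaining an output $z$. For $y$ drawn from $\nu$, the queries $f_y$ and $m$ agree at $z$ and at all probed points with probability at least $1-2\delta(k+1)=\frac12$. In that event the algorithm also outputs $z$ on $f_y$. This answer is wrong, because $f_y(z)>cg\ge c\,f_y(y)$. Averaging over the random bits gives a query with error probability at least $\frac12$, a contradiction. □

*Proof of Theorem 1.2.* Fix $r>0$, and put $K=\lceil\log_{1+\eta}\log(1/\delta)\rceil$ and $g=2rK$. Note that $K=O(\eta^{-1}\log\log k)$. We construct an $(r,4cK+1)$-test as a tree. At a node with point set $S$, apply Lemma 3.2 to the uniform measure on $S$.

In case (a), store a point $x\in B_S(p,cg)$. The query probes $x$ and returns it if $d(q,x)\le2cg+r$. Otherwise, no point of this ball is within $r$ of $q$, and we continue with $S\setminus B_S(p,cg)$. If that set is empty, the test reports that there is no point within distance $r$.

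In case (b), let $\beta_j$ be the fraction of $S$ on which $h>a+2rj$. We have $\beta_0\le\frac12$ and $\beta_K\ge\delta$. Some $j<K$ satisfies $\beta_{j+1}\ge\beta_j^{1+\eta}$, since otherwise $\beta_K<2^{-(1+\eta)^K}\le\delta$. The two children are

$$S_+=\{y\in S:h(y)>a+2rj\},\qquad S_-=\{y\in S:h(y)\le a+2r(j+1)\}.$$

The query probes $p$ to obtain $h(q)$. It continues with $S_+$ if $h(q)>a+2rj+r$, and with $S_-$ otherwise. The chosen child contains every point of $S$ within distance $r$ of $q$. Both children are nonempty, and

$$|S_+|^{1+\eta}+|S_-|^{1+\eta}\le\bigl(\beta_j^{1+\eta}+1-\beta_{j+1}\bigr)|S|^{1+\eta}\le|S|^{1+\eta}.$$

By induction, the tree for $S$ has at most $2|S|^{1+\eta}-1$ nodes. Each node occupies $O(1)$ words, since its point set is needed only during preprocessing. Every child has at most $(1-\delta)|S|$ points, so the depth is $O(k\log n)$. Each separator is found in polynomial time by trying all $p$. Lemma 1.3 completes the proof. □

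### 3.2 Short walks in an arbitrary graph

This subsection makes no use of the metric. For a vertex set $C$ in a graph $G$, let $\mathrm{vol}(C)$ be the sum of its degrees in $G$. For an edge set $F$, let $F(C)$ consist of the edges of $F$ with both endpoints in $C$.

Fix $0<\theta<1$ and set $t=\lceil\ln(1/\theta)/(2\theta)\rceil$. We say that $F$ *blocks* a probability measure $\nu$ on the vertices if the following event has probability at least $1/8$ for independent samples $y,y'$ from $\nu$: every walk of length $2t$ from $y$ to $y'$ uses an edge of $F$.

**Lemma 3.3 (Blocking sets).** *Let $G$ have at most $n$ vertices and at least one edge. Suppose that each probability measure $\nu$ on its vertices is assigned an edge set $F_\nu$ that blocks it. Then there are a measure $\nu$ and a vertex set $C$ of positive volume such that*

$$|F_\nu(C)|\ \ge\ 2^{-22}\,t^{-2}\,n^{-36\theta}\,\mathrm{vol}(C).$$

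*Proof.* Discard the isolated vertices, and let $E$ be the edge set. Let $\pi_0$ be the uniform distribution on ordered adjacent pairs. Its marginal $\mu(y)=\deg(y)/(2|E|)$ is everywhere at least $n^{-2}$. Relative entropy $\mathrm{KL}$ and mutual information $I$ are taken with natural logarithms.

*Reweighting the edges.* Put $b=2/(1+\theta)\in(1,2)$. Choose nonnegative functions $\phi,\psi$ maximizing

$$M=\mathbb E_{\pi_0}[\phi(y)\psi(z)]\qquad\text{subject to}\qquad\mathbb E_\mu\phi^b=\mathbb E_\mu\psi^b=1.$$

Constant functions show that $M\ge1$. Define the distribution $\pi(y,z)=\phi(y)\psi(z)\pi_0(y,z)/M$.

Since $\phi$ is optimal for $\psi$, the equality case of Hölder's inequality gives $\mathbb E_{\pi_0}[\psi(z)\mid y]=M\phi(y)^{b-1}$. The same holds with the roles reversed. Thus the marginals of $\pi$ are $\pi_1=\phi^b\mu$ and $\pi_2=\psi^b\mu$. Applying the maximality of $M$ to $\phi u$ and $\psi v$ shows that, for all nonnegative functions $u,v$,

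$$\mathbb E_\pi[u(y)v(z)]\le(\mathbb E_{\pi_1}u^b)^{1/b}\,(\mathbb E_{\pi_2}v^b)^{1/b}.\tag{2}$$

Inequality (2) implies that relative entropy contracts (cf. [AG76]). To see this, let $\lambda_1$ be a distribution on the support of $\pi_1$. Put $\lambda(y,z)=\lambda_1(y)\pi(z\mid y)$, and let $\lambda_2$ be its second marginal. Take $u=(\lambda_1/\pi_1)^{1/b}$ and $v=(\lambda_2/\pi_2)^{1/b}$. By Jensen's inequality and (2),

$$\frac{\mathrm{KL}(\lambda_1\|\pi_1)+\mathrm{KL}(\lambda_2\|\pi_2)}{b}-\mathrm{KL}(\lambda\|\pi)=\mathbb E_\lambda\ln\frac{uv\,\pi}{\lambda}\le\ln\mathbb E_\pi[uv]\le0.$$

Now $\mathrm{KL}(\lambda\|\pi)=\mathrm{KL}(\lambda_1\|\pi_1)$, and $b-1=\frac{1-\theta}{1+\theta}\le e^{-2\theta}$. Therefore

$$\mathrm{KL}(\lambda_2\|\pi_2)\le e^{-2\theta}\,\mathrm{KL}(\lambda_1\|\pi_1).\tag{3}$$

The analogous bound holds for the reverse kernel $\pi(y\mid z)$.

*Resampling a walk.* Draw $w$ from $\pi_1$. Starting at $w$, take two independent walks of $t$ steps, each alternating between the forward and reverse kernels of $\pi$. Let $y,y'$ be their endpoints. Given $w$, these are independent samples from a measure $\nu_w$.

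Apply (3) $t$ times, starting from the point mass at $w$, and average over $w$. This gives

$$I(w;y)\le e^{-2\theta t}\,\mathbb E\ln\frac1{\pi_1(w)}\le\theta\ln n.$$

By conditional independence, $I(w;y,y')\le I(w;y)+I(w;y')\le2\theta\ln n$.

Together, the two walks form a walk $\Gamma$ of length $2t$ from $y$ to $y'$. Each of its edges, with orientation ignored, is distributed according to $\pi$. Draw $\Gamma'$ from the conditional distribution of $\Gamma$ given $(y,y')$, using fresh randomness. Then $\Gamma'$ has the same distribution as $\Gamma$, and depends on $w$ only through its endpoints. Hence

$$I(w;\Gamma')\le2\theta\ln n.$$

Consider the event that $\Gamma'$ uses an edge of $F_{\nu_w}$. By the blocking assumption, its probability is at least $1/8$. Let $P_0$ be its probability under the product of the distributions of $w$ and $\Gamma'$. The data processing inequality, applied to this event, gives

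$$2\theta\ln n\ge\tfrac18\ln(1/P_0)-\ln2,\qquad\text{so}\qquad P_0\ge2^{-8}n^{-16\theta}.$$

Write $\pi(F)$ for the probability under $\pi$ that $\{y,z\}\in F$. A union bound gives $P_0\le2t\max_w\pi(F_{\nu_w})$. Thus some $F=F_{\nu_w}$ satisfies

$$\xi:=\pi(F)\ge2^{-9}\,t^{-1}\,n^{-16\theta}.\tag{4}$$

*Passing to a vertex set.* Let $\chi=\max\{\phi,\psi\}$ and $U=\mathbb E_\mu\chi^2$. Since $\phi^b\le1/\mu\le n^2$ and $2-b=b\theta$, we have $\mathbb E_\mu\phi^2\le n^{2\theta}$. The same holds for $\psi$, so $U\le2n^{2\theta}$.

Since $M\ge1$, we have $\xi\le\mathbb E_{\pi_0}[\mathbf 1_F\,\chi(y)\chi(z)]$. Write the product $\chi(y)\chi(z)$ as its smaller factor times its larger factor. The larger factor has second moment at most $2U$, so Cauchy–Schwarz gives

$$\mathbb E_{\pi_0}\bigl[\mathbf 1_F\min\{\chi(y),\chi(z)\}^2\bigr]\ \ge\ \frac{\xi^2}{2U}\ =\ \frac{\xi^2}{2U^2}\,\mathbb E_\mu\chi^2.$$

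In terms of the level sets $C_a=\{\chi^2>a\}$, this reads

$$\int_0^\infty\frac{|F(C_a)|}{|E|}\,da\ \ge\ \frac{\xi^2}{2U^2}\int_0^\infty\frac{\mathrm{vol}(C_a)}{2|E|}\,da.$$

Some nonempty level set therefore satisfies $|F(C_a)|\ge\frac{\xi^2}{4U^2}\mathrm{vol}(C_a)$. Substituting (4) and $U\le2n^{2\theta}$ proves the lemma. □

### 3.3 Subquadratic storage

Set $\theta=\eta/36$, so that $t=O(\eta^{-1}\log(2/\eta))$.

**Landmarks.** We first choose which entries of the distance matrix to keep.

**Proposition 3.4.** *For every $R>0$, one can compute in polynomial time lists $P(y)\subseteq X$, for $y\in X$, each of size at most $\Lambda=O(k\,t^2n^\eta\log n)$, with the following property. Whenever $d(y,z)\ge R$, some $p\in P(y)\cap P(z)$ satisfies*

$$|d(p,y)-d(p,z)|\ge\frac{R}{6ct}.\tag{5}$$

*Proof.* Say that $p$ *cuts* the pair $\{y,z\}$ if (5) holds. Put $g=R/(3c)$, so that the right side of (5) is $g/(2t)$. Let $G$ be any graph on a subset of $X$ that has at least one edge, and whose edges all join points at distance at least $R$.

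We claim that every measure $\nu$ on its vertices is blocked by the edges cut by some set of at most $1/\delta$ points. Start with $S=X$. As long as $\nu(S)>\frac12$, apply Lemma 3.2 to $\nu$ conditioned on $S$.

In case (a), $\nu(B(p,cg))>\frac14$. Every edge $\{y,z\}$ with $y$ in this ball is cut by $p$, because

$$d(p,z)-d(p,y)\ge d(y,z)-2d(p,y)\ge cg.$$

Every walk starting in the ball thus begins with a cut edge. The point $p$ alone proves the claim, and we stop.

In case (b), record $p$ and remove from $S$ the set $S^+=\{y\in S:h(y)>a+g\}$, which has measure at least $\delta/2$. The set $S^-=\{y\in S:h(y)\le a\}$ has measure at least $\frac14$. Every walk of length $2t$ from $S^+$ to $S^-$ contains an edge cut by $p$.

If case (a) never occurs, the process stops within $1/\delta$ steps. The removed sets are disjoint and have total measure at least $\frac12$. So with probability at least $\frac18$, the first sample lies in a removed set $S^+$ and the second lies in the corresponding $S^-$. This proves the claim.

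Apply Lemma 3.3, and average over the at most $1/\delta$ points. We obtain a single point $p$ and a set $C$ of positive volume such that

$$p\text{ cuts at least }\kappa\,\mathrm{vol}(C)\text{ edges inside }C,\qquad\kappa=2^{-22}\,\delta\,t^{-2}n^{-\eta}.\tag{6}$$

For each $p$, maximizing the ratio of cut edges inside $C$ to $\mathrm{vol}(C)$ is a densest subgraph problem with vertex weights, solvable by maximum flow [Gol84]. Hence such a pair $(p,C)$ can be found in polynomial time.

We build the lists in rounds. At the start of a round, let $G$ consist of the pairs at distance at least $R$ that are not yet cut by a common landmark. Find $(p,C)$ as in (6), append $p$ to the list of every point in $C$, and delete the vertices of $C$ from $G$. Repeat in the remaining graph until it has no edges.

Each list grows by at most one during a round. Every edge present at the start is counted in $\mathrm{vol}(C)$ at the moment it is deleted. By (6), the round therefore provides a landmark for at least a $\kappa$ fraction of these edges. After $O(\kappa^{-1}\log n)$ rounds, none remain. □

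**The query algorithm.** Fix $r>0$ and apply Proposition 3.4 with $R=18ctr$. A test for $S$ stores, for each $y\in S$, the list $P(y)$ and the distances from $y$ to its landmarks. This takes $O(\Lambda|S|)$ words.

Say that $y$ and $z$ *conflict at* $p$ if $p\in P(y)\cap P(z)$ and $|d(p,y)-d(p,z)|>2r$. Conflicts can be determined from the stored data. The right side of (5) equals $3r$, so two points that have no conflict are at distance less than $R$.

The algorithm maintains a candidate set $S'$, initially $S$, and repeats the following step.

1. If some $y\in S'$ has no conflict with at least half of the points of $S'$, counting $y$ itself, probe $y$. Return $y$ if $d(q,y)\le R+r$. Otherwise discard all candidates having no conflict with $y$.
2. If there is no such $y$, let $n_p$ be the number of candidates whose lists contain $p$, and let $b_p$ be the number of pairs of candidates that conflict at $p$. Among the points with $n_p>0$, probe one maximizing $b_p/n_p$. Discard every candidate $z$ with $p\in P(z)$ and $|d(q,p)-d(p,z)|>r$.

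If $S'$ becomes empty, the algorithm reports that $d(q,S)>r$.

**Lemma 3.5.** *This procedure is an $(r,18ct+1)$-test and makes $O(\Lambda\log n)$ probes.*

*Proof.* A returned point is within $R+r=(18ct+1)r$ of $q$. By the triangle inequality, every discarded point is at distance more than $r$ from $q$. This proves correctness.

A step of the first kind either ends the search or halves $S'$. In a step of the second kind, every candidate conflicts with more than half of $S'$. Hence

$$\sum_pb_p\ge\frac{|S'|^2}{4},\qquad\text{while}\qquad\sum_pn_p\le\Lambda|S'|.$$

The chosen point thus has $b_p/n_p\ge|S'|/(4\Lambda)$. Whatever the value of $d(q,p)$, at least one member of each pair conflicting at $p$ is discarded. A candidate belongs to at most $n_p$ such pairs, so at least $|S'|/(4\Lambda)$ candidates are discarded. There are therefore $O(\Lambda\log n)$ steps, each making one probe. □

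*Proof of Theorem 3.1.* Apply Lemma 1.3 to these tests. The resulting index has approximation $O(ct)$, occupies $O(\Lambda n\log^2n)$ words, and makes $O(\Lambda\log^2n)$ probes. The candidate set and the counters fit within the same space bound. Since $\eta\ge1/\log n$, the parameter $t$ is at most polylogarithmic in $n$, and so $\Lambda=\tilde O(k\,n^\eta)$. □
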